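# Locally robust machine-learned algorithms for networked grid operation

Claude

*Autonomous unpublished manuscript*

**Keywords:** energy systems; learning-augmented algorithms; minimum cuts; online algorithms

#### Abstract

A machine-learned dispatch policy can be protected by switching to a trusted baseline when it performs poorly. On a large grid, however, the policy may fail in only a few places, and switching sites separately creates mismatches between them. We study networks with arbitrary nonnegative, nonconvex costs, assuming known bounds on the diameter of each site's decision space and on each coupling cost. We give a deterministic polynomial-time algorithm, PatchML, whose guarantee holds on every set of site–time pairs simultaneously. On each such region it pays at most $(1+\epsilon)(1+\delta)$ times the cost of the learned policy, and at most $(1+\epsilon)(1+1/\delta)$ times the cost of the baseline, plus $O(K/\epsilon)$ times the region's perimeter. Here $K=O(\log T)$ for a known horizon $T$, and $K=O(\log n)$ for a connected network of $n$ sites whose bounds are within polynomial factors of one another. Among deterministic algorithms, the two ratios are optimal as $\epsilon\to0$, and a perimeter coefficient of order $(\log n)/\epsilon$ is necessary in the worst case when $\delta=\epsilon\ge n^{-1/2}$.

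#### Impact Statement

Grid operators answer for particular areas and periods as well as for system-wide totals. When mismatches between sites can be settled at a bounded cost, one dispatch rule can protect every area and period at once, without being told where or when the learned policy will fail.

# 1. Introduction

Machine learning (ML) can produce good dispatch decisions much faster than nonconvex optimization, but its cost is not controlled under distribution shift. Learning-augmented algorithms address this by running the learned policy alongside a baseline (Antoniadis et al., 2020; Christianson et al., 2023). For a cogeneration plant whose decision space has diameter $D$, Christianson et al. (2025) gave a deterministic algorithm, RobustML, with cost at most

$$\min\Big\{(1+\epsilon+\delta)\,C_{\rm ML},\ \Big(1+\frac{1+\epsilon}{\delta}\Big)C_{\rm Base}+\Big(1+\frac2\epsilon\Big)D\Big\}.\tag{1.1}$$

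In their experiments, switching sometimes beat both policies. They also asked how the gains would scale to larger systems.

Neither obvious way of applying (1.1) to a network works. If the whole network switches together, then one failing site can make all the others abandon ML. If each site switches separately, then neighbors can end up following incompatible plans. For instance, a site may move to the baseline after a brief failure of ML. If both policies are free of cost from then on, the site never returns, and it pays for its mismatch with its neighbors forever. Even the guarantee relative to ML is lost.

Existing methods do not resolve this difficulty. Algorithms that combine online algorithms choose one of them for the entire system at each time (Fiat et al., 1991; Azar et al., 1993; Blum & Burch, 2000; Antoniadis et al., 2023). Treating the $2^n$ assignments of policies to sites as a general metrical task system gives a deterministic ratio of $2^{n+1}-1$ (Borodin et al., 1992). Strongly adaptive learning gives randomized guarantees on every time interval, also with switching costs, but has no spatial coupling (Daniely et al., 2015; Daniely & Mansour, 2019). Work on networked online optimization, with or without ML advice, assumes convexity (Lin et al., 2022; Bhuyan et al., 2024; Li et al., 2024). Elastic caching has a constant deterministic ratio for a fixed monotone submodular holding cost (Gupta et al., 2019), but mismatch costs are not monotone.

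#### 1.1. Contributions

*First*, we show that a guarantee of the form (1.1) can hold on every region of space and time at once (Theorem 3.1). The diameter is replaced by the perimeter of the region, times a logarithmic factor. The two cost ratios do not grow with the network. It follows that the algorithm competes with every way of assigning policies to sites and times in hindsight. If each site's cost per round is bounded below in proportion to its diameter, the guarantee is independent of both the network size and the horizon.

*Second*, we show that the perimeter coefficient $O((\log n)/\epsilon)$ cannot be improved by any deterministic algorithm, even on a path (Theorem 4.4).

Several ingredients come from earlier work. The two one-sided hindsight problems are a network version of lazy capacity provisioning (Lin et al., 2013), and their monotonicity follows by the argument of Topkis (1978). Merging two proposals offline by a minimum cut is known as a fusion move (Lempitsky et al., 2010). We smooth sets by $L^1$ total variation denoising (Chan & Esedoglu, 2005) and rebuild them on a dyadic schedule (Bentley & Saxe, 1980). The lower bound adapts the parking permit argument of Meyerson (2005). The new steps are a way of passing hindsight decisions between time scales that controls both switches and mismatches, and an analysis that works inside an arbitrary region.

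# 2. Model and Preliminaries

A network consists of a set $V$ of $n$ sites and a family $E$ of *couplings*, each a set of at least two sites. Site $v$ makes decisions in a subset $X_v$ of a normed space, with diameter at most $D_v>0$. At each time $t=1,\dots,T$, the operator observes nonnegative, finite cost functions $f_{t,v}$ and $h_{t,e}$, chooses $x_t=(x_{t,v})_{v\in V}$, and pays

$$\sum_{v\in V}\Big(f_{t,v}(x_{t,v})+\|x_{t,v}-x_{t-1,v}\|\Big)+\sum_{e\in E}h_{t,e}(x_{t,e}).\tag{2.1}$$

Here $x_{t,e}$ denotes the decisions of the sites in $e$. We assume that $h_{t,e}\le\beta_e$ and that the bounds $D_v$ and $\beta_e$ are known. The functions are otherwise arbitrary and may be chosen adversarially.

For example, a site may be a plant or control area whose decision includes its dispatch and its planned exchanges. A coupling then charges for settling disagreements on a tie line or a shared steam header.

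Two arbitrary online policies propose decisions: ML, numbered $0$, and Base, numbered $1$. Each is simulated on its own trajectory, and all algorithms start from the same $x_0$.

We call a pair $(v,t)$ a *cell*. The cost of an algorithm at a cell is

$$c_t^{\rm Alg}(v)=f_{t,v}(x_{t,v})+\|x_{t,v}-x_{t-1,v}\|+\sum_{e\ni v}\frac{h_{t,e}(x_{t,e})}{|e|}.$$

We write $c^0_t(v)$ and $c^1_t(v)$ for the cell costs of the two policies. A *region* is any set $R\subseteq V\times\{1,\dots,T\}$, and $R^c$ is its complement. We let $C_{\rm Alg}(R)$ be the sum of the cell costs over $R$, and $C_{\rm Alg}$ the total cost.

Our algorithm chooses a label $\sigma_t(v)\in\{0,1\}$ and plays the proposal of policy $\sigma_t(v)$ at site $v$. We set $\sigma_0\equiv0$. Any single-site, single-round constraint that both policies satisfy, such as a capacity limit or local balance, is therefore satisfied too. Moreover,

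$$c_t^{\rm Alg}(v)\le c_t^{\sigma_t(v)}(v)+D_v\mathbf 1\{\sigma_t(v)\ne\sigma_{t-1}(v)\}+\sum_{e\ni v}\frac{\beta_e}{|e|}\mathbf 1\{\sigma_t\text{ is not constant on }e\}.\tag{2.2}$$

We call the three terms the *operating*, *switching*, and *mismatch* costs.

For $S\subseteq V$, let $D(S)=\sum_{v\in S}D_v$. The set $S$ *splits* $e$ if it contains some but not all sites of $e$. Let $\beta(S)$ be the sum of $\beta_e$ over the couplings that $S$ splits, and let $\beta_A(S)$ be the same sum restricted to couplings $e\subseteq A$. With $R_t=\{v:(v,t)\in R\}$ and $R_0=\emptyset$, the *perimeter* of a region is

$${\rm Per}(R)=\sum_{t=1}^T\Big(\beta(R_t)+D(R_t\triangle R_{t-1})\Big).\tag{2.3}$$

Finally, let $\beta_*=\min_{\emptyset\ne S\subsetneq V}\beta(S)$, with $\beta_*=\infty$ if $n=1$. We assume $\beta_*>0$, since separate components can be handled separately. Fix a positive integer $K$ with

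$$2^K>\min\{T,\ D(V)/\beta_*\}.\tag{2.4}$$

The second choice requires no knowledge of $T$. It gives $K=O(\log n)$ when all the bounds $D_v,\beta_e$ are within polynomial factors of one another.

# 3. Algorithm

Fix $\epsilon\in(0,1]$ and $\delta>0$, and set

$$p_0=\frac1{1+\delta},\qquad p_1=\frac{\delta}{1+\delta},\qquad \kappa=\frac{125K}{\epsilon}.$$

**Claims.** At time $t$, each policy $i$ identifies the cells where it should have been used, judged in hindsight. Consider sequences $F=(F_s)_{s\le t}$ of subsets of $V$. For $s\le0$ we fix $F_s=V$ if $i=0$, and $F_s=\emptyset$ if $i=1$. Define

$$J^i_t(F)=\sum_{s=1}^t\Big(\sum_{v\in F_s}\frac{c^i_s(v)}{p_i}+\sum_{v\notin F_s}\frac{c^{1-i}_s(v)}{p_{1-i}}+\kappa\beta(F_s)+\kappa D(F_s\setminus F_{s-1})\Big).\tag{3.1}$$

Entering $F$ is charged, while leaving it is free. The function $J^i_t$ is submodular, so it has a least minimizer under inclusion. We denote this minimizer by $F^{i,t}$ and call it the *claim* of policy $i$ at time $t$.

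**Summaries.** Obeying the current claims controls the operating cost. The difficulty lies with the sites that neither policy claims. Remembering every past claim can leave too many mismatches, and forgetting past claims can cause too many switches. We therefore keep one smoothed memory at each time scale.

For a level $j\in\{1,\dots,K\}$, let $\tau=2^j$. At each time $t$ divisible by $\tau$, the level-$j$ *summary* of policy $i$ is recomputed as a minimizer $Z\subseteq V$ of

$$\tau\beta(Z)+D({\rm Err}(Z)),\qquad {\rm Err}(Z)=\Big(\bigcup_{s=t-2\tau}^{t}F^{i,t}_s\setminus Z\Big)\cup\Big(Z\setminus F^{i,t}_{t-3\tau}\Big).\tag{3.2}$$

Thus a summary should contain every recently claimed site, and should contain only sites that are claimed at the earlier time $t-3\tau$. The sites in ${\rm Err}(Z)$ are its *errors*. The level-$0$ summary at time $t$ is $F^{i,t}_t$, and it has no errors. Each site follows the finest summary that contains it.

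> **Algorithm 1:** PatchML$(\epsilon,\delta)$.
>
> **Input:** policies ML and Base; parameters $\epsilon,\delta,K$; bounds $D_v,\beta_e$.
>
> Set $Z^0_j\leftarrow V$ and $Z^1_j\leftarrow\emptyset$ for $j=0,\dots,K$. Set the default label $d\leftarrow0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe the cost functions and both proposals. Compute $F^{0,t}$ and $F^{1,t}$.
> 2. For $i=0,1$, set $Z^i_0\leftarrow F^{i,t}_t$. For each $j\in\{1,\dots,K\}$ with $2^j\mid t$, recompute $Z^i_j$ by (3.2).
> 3. If $Z^i_K=V$ for some $i$, set $d$ to the least such $i$.
> 4. For each site $v$, find the lexicographically least $(j,i)$ with $v\in Z^i_j$ and set $\sigma_t(v)\leftarrow i$. If there is none, set $\sigma_t(v)\leftarrow d$.
> 5. At each site $v$, play the proposal of policy $\sigma_t(v)$.

The initial summaries are the minimizers of (3.2) at $t=0$, and they have no errors. Both (3.1) and (3.2) are minimum cut problems, by the usual representation of hyperedges (Lawler, 1973). Round $t$ requires two cut computations over $nt$ cells and, on average, at most two over $n$ sites. The nonconvex costs are only evaluated at the two proposals.

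**Theorem 3.1.** *In the model of Section 2, let $\Lambda=750K/\epsilon$. On every instance, and for every region $R$ simultaneously,*

$$C_{\rm PatchML}(R)\le(1+\epsilon)\min\Big\{(1+\delta)\,C_{\rm ML}(R),\ \Big(1+\frac1\delta\Big)C_{\rm Base}(R)\Big\}+\Lambda\,{\rm Per}(R).\tag{3.3}$$

*Moreover,*

$$C_{\rm PatchML}(R)\le(1+\epsilon)(1+\delta)\,C_{\rm ML}(R)+\Lambda\,{\rm Per}(R^c).\tag{3.4}$$

*In particular, $C_{\rm PatchML}\le(1+\epsilon)(1+\delta)C_{\rm ML}$, with no additive term.*

The proof is in Section 6. The region may be chosen after the instance is over. It may be disconnected, and it may move across the network as a weather front does. The right side of (3.3) does not depend on how either policy performs outside $R$.

# 4. Further Results and Discussion

A *patchwork* uses Base on a region $R$ and ML elsewhere. Adding (3.3) for $R$ to (3.4) for $R^c$ shows that PatchML competes with all $2^{nT}$ patchworks.

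**Corollary 4.1.** *For every region $R$,*

$$C_{\rm PatchML}\le(1+\epsilon)\Big((1+\delta)C_{\rm ML}(R^c)+\Big(1+\frac1\delta\Big)C_{\rm Base}(R)\Big)+2\Lambda\,{\rm Per}(R).$$

The proof of Theorem 3.1 bounds the right side of (2.2) for any nonnegative numbers $c^i_t(v)$. We may therefore run the algorithm on the excess costs $c^i_t(v)-\min\{c^0_t(v),c^1_t(v)\}$. The same bounds then hold with every cost measured above this cellwise minimum. This version provably beats both policies whenever some patchwork has sufficiently small excess cost and perimeter, compared with the excess costs of the two policies.

Operating plants incur some cost in every round. In that case the size of the system disappears from the guarantee.

**Corollary 4.2.** *Suppose that $c^i_t(v)\ge\rho D_v$ for both policies and all cells, for a known $\rho\in(0,1]$. Then a periodically restarted PatchML satisfies (3.3) with $1+2\epsilon$ in place of $1+\epsilon$ and with perimeter coefficient $O\big(\epsilon^{-1}\log\frac2{\rho\epsilon}\big)$, independently of $n$ and $T$.*

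Because the guarantee is local, it can also be composed.

**Corollary 4.3.** *Given $m$ policies with costs $C_1,\dots,C_m$ and positive weights $q_1,\dots,q_m$ summing to one, there is a deterministic polynomial-time algorithm such that, for every region $R$,*

$$C_{\rm Alg}(R)\le(1+\epsilon)\min_i\frac{C_i(R)}{q_i}+O\Big(\frac{m^3K}{\epsilon}\Big){\rm Per}(R).$$

These ratios are optimal as $\epsilon\to0$ even for one site, by a classical argument (Fiat et al., 1991; Azar et al., 1993). Put the policies at the $m$ points of a uniform space, and in each round charge one unit at the algorithm's previous position. The algorithm pays at least $T$, while the policies together pay $T+O(m)$. Hence the reciprocals of any achievable ratios sum to at most one.

The perimeter coefficient is also optimal, even for the weaker guarantee of Corollary 4.1.

**Theorem 4.4.** *Let $n=2^L$ with $L\ge2$, and consider the path on sites $1,\dots,n$ with $D_v=1$ and $\beta_{\{v,v+1\}}=1/v$. Suppose that a deterministic online algorithm satisfies*

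$$C_{\rm Alg}\le(1+\eta)\,C_{\rm ML}(R^c)+\gamma\,C_{\rm Base}(R)+\lambda\,{\rm Per}(R)+c_0\tag{4.1}$$

*for all horizons, instances, pairs of policies, and regions. Here $\eta\ge n^{-1/2}$ and $\gamma,\lambda,c_0\ge0$ are constants that may depend on $n$. Then*

$$\lambda\ge\frac{\lfloor L/2\rfloor}{16\min\{\eta,1\}}.$$

On this path $D(V)/\beta_*<n^2$. Corollary 4.1 with $\delta=\epsilon=\eta/3$ therefore gives (4.1) with $\lambda=O((\log n)/\eta)$ for $\eta\le1$, which matches the lower bound. The last three results are proved in Section 7.

It is also necessary to measure the perimeter by the bounds $\beta_e$, rather than by the coupling costs that a patchwork actually incurs. Take a path with decisions in $\{0,1\}$, the two constant policies, and end costs $1-x$ at site $1$ and $x$ at site $n$. In each round, put the cost $|x_u-x_v|$ on one edge where the algorithm's previous decisions disagree, if there is one. A deterministic algorithm pays at least $T$. The $n-1$ patchworks that use Base on a fixed proper prefix together pay at most $T+n^2$. The deterministic ratio against that benchmark is thus at least $n-1$.

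# 5. Conclusions

We have shown that the optimal deterministic tradeoff between a learned policy and a baseline can be achieved on every region of a network at once. The additional cost is the region's perimeter times a logarithmic factor, and that factor is necessary in the worst case.

The results have several limits. They require bounded coupling costs, so they do not cover hard constraints between sites. They also do not enforce strict ramp limits. The algorithm is centralized, its constants have not been optimized, and we have not tested it experimentally. It remains open whether randomization can reduce the logarithmic factor, and whether that factor can depend only on the size of the region under consideration.

# 6. Proof of Theorem 3.1

Fix a region $R$ and a benchmark policy $b\in\{0,1\}$. To prove (3.3), extend $R$ by $R_s=\emptyset$ for $s\le0$. To prove (3.4), take $b=0$ and extend it by $R_s=V$ for $s\le0$. Let $P$ be the sum (2.3) under the chosen convention, so that $P={\rm Per}(R)$ in the first case and $P={\rm Per}(R^c)$ in the second. Put

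$$W=\frac1{p_b}\sum_{t=1}^T\sum_{v\in R_t}c^b_t(v)+3\kappa P,\qquad \omega=\frac W\kappa.$$

Note that $P\le\omega/3$. We will show that the operating cost in $R$ is at most $W$, and that the mismatch and switching costs in $R$ total at most $\epsilon W$.

#### 6.1. Claims

**Lemma 6.1.** *For $s\le t\le t'$, we have $F^{i,t}_s\subseteq F^{i,t'}_s$ and $F^{0,t}_s\cap F^{1,t}_s=\emptyset$.*

*Proof.* Extend $F^{i,t}$ by empty sets up to time $t'$, and call the result $F$. Let $G=F^{i,t'}$. By submodularity and the optimality of $G$,

$$J^i_{t'}(F\cap G)\le J^i_{t'}(F)+J^i_{t'}(G)-J^i_{t'}(F\cup G)\le J^i_{t'}(F).$$

Since leaving is free, $J^i_{t'}-J^i_t$ is constant on sequences that are empty after time $t$. Hence $F\cap G$ minimizes $J^i_t$. As $F^{i,t}$ is the least minimizer, $F\subseteq G$.

For disjointness, let $F=F^{1,t}$ and let $G$ be the complement of $F^{0,t}$. On sequences $H$ with $H_0=\emptyset$, the function $J'(H)=J^0_t(H^c)$ is submodular and is minimized by $G$. The weight of the entries into $H$ exceeds the weight of the exits by $D(H_t)$, so

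$$J^1_t(H)=J'(H)+\kappa D(H_t).$$

As above, $J'(F\cap G)\le J'(F)$. Also $D(F_t\cap G_t)\le D(F_t)$. Thus $F\cap G$ minimizes $J^1_t$, and again $F\subseteq G$. ∎

Define a reference labeling, used only in the analysis, by $y_s(v)=1$ if $v\in F^{1,T}_s$ and $y_s(v)=0$ otherwise. Lemma 6.1 gives

$$v\in F^{i,t}_s\ \Longrightarrow\ y_s(v)=i.\tag{6.1}$$

At each time $s\ge1$, the objective (3.1) has three kinds of terms:

- a term for each cell $(v,s)$;
- a term for each coupling $e$, involving the cells $e\times\{s\}$;
- an entry term for each site $v$, involving $(v,s-1)$ and $(v,s)$.

A term is *interior* if all its cells lie in $R$, and is a *boundary term* if some but not all do. The largest possible values of the boundary terms sum to at most $\kappa P$. Let $J^i_R(F;I)$ be the sum of the interior terms with times in $I$.

**Lemma 6.2.** *For each $i$ and all times $0=t_0<t_1<\dots<t_N\le T$,*

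$$\sum_{a=1}^N J^i_R\big(F^{i,t_a};(t_{a-1},t_a]\big)\le W.$$

*Proof.* Write $F^a=F^{i,t_a}$ and $\Phi_a=J^i_R(F^a;[1,t_a])$, so that $\Phi_0=0$. The *status* of a boundary term records whether a sequence contains none, some but not all, or all of the term's cells in $R$. The value of the term is determined by its status and its cells outside $R$.

Modify $F^{a-1}$ by copying $F^a$ on the cells of $R$. This cannot decrease $J^i_{t_{a-1}}$, so

$$\Phi_{a-1}\le J^i_R(F^a;[1,t_{a-1}])+B_a.$$

Here $B_a$ is the sum of the largest possible values of those boundary terms, up to time $t_{a-1}$, whose status differs between $F^{a-1}$ and $F^a$. Equivalently,

$$J^i_R(F^a;(t_{a-1},t_a])\le\Phi_a-\Phi_{a-1}+B_a.$$

By Lemma 6.1, each status changes at most twice. Hence $\sum_aB_a\le2\kappa P$, and the sum in the lemma is at most $\Phi_N+2\kappa P$.

Now modify $F^N$ so that it assigns policy $b$ to every cell of $R$ with time in $[1,t_N]$. All interior coupling and entry terms then vanish. At time $1$ this uses the fact that $b=0$ whenever $R_0=V$. The optimality of $F^N$ gives

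$$\Phi_N\le\frac1{p_b}\sum_{t=1}^T\sum_{v\in R_t}c^b_t(v)+\kappa P.\qquad∎$$

We can now bound the operating cost. The level-$0$ summaries are disjoint and have priority, so $\sigma_t(v)=i$ implies $v\notin F^{1-i,t}_t$. The term of such a cell in $J^{1-i}_t(F^{1-i,t})$ is $c^i_t(v)/p_i$. Lemma 6.2 with $t_a=a$ shows that the cells of $R$ with label $i$ have total operating cost at most $p_iW$. Since $p_0+p_1=1$,

$$\text{operating cost in }R\ \le\ W.\tag{6.2}$$

#### 6.2. Summaries and mismatches

Let $Z^i_{j,r}$ be the value of $Z^i_j$ after the update in round $r$. The *core* of a level-$j$ summary computed at time $t$ is $\bigcap_{s=t-3\tau}^tR_s$, where $\tau=2^j$.

**Lemma 6.3.** *Fix $i$ and $j\in\{1,\dots,K\}$. Let $\mathcal E$ be the sum, over all level-$j$ summaries of policy $i$, of the $D$-weight of the errors in the summary's core. Then*

$$\sum_{r=1}^T\beta_{R_r}(Z^i_{j,r})+\mathcal E\le5\omega.$$

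*Proof.* The initial summary contributes nothing. Consider a summary $Z$ computed at time $t\ge\tau$, with core $Q$, and let $F=F^{i,t}$. Define two quantities:

- $U_t$ is the $D$-weight of the entries into $F$ at times in $(t-3\tau,t]$ whose entry terms are interior.
- $M_t$ is the sum of $D(R_s\triangle R_{s-1})$ over $s\in(t-3\tau,t+\tau)\cap[1,T]$.

Fix $r\in\{t,\dots,t+\tau-1\}$ and put $s=r-3\tau+1$, so that $t-3\tau<s\le t-2\tau$. Read $R_r$ as empty if $r>T$. Let

$$A=R_r\cup R_s,\qquad Z'=(Z\setminus A)\cup(F_s\cap R_s).$$

The sets $Z$ and $Z'$ agree outside $A$, and $Z$ minimizes (3.2). Therefore

$$\tau\beta_A(Z)+D({\rm Err}(Z)\cap A)\le\tau\beta_A(Z')+\tau\beta(A)+D({\rm Err}(Z')\cap A).$$

We have $\beta_A(Z')\le\beta_{R_s}(F_s)+\beta(R_s)$ and $\beta(A)\le\beta(R_r)+\beta(R_s)$.

Next we bound the errors of $Z'$ in $A$. On $Q\subseteq R_s$, the set $Z'$ agrees with $F_s$. An error in $Q$ is thus either absent from $F_s$ and present at a later time up to $t$, or present in $F_s$ and absent from $F_{t-3\tau}$. In both cases it makes an entry counted by $U_t$. A site in $A\setminus Q$ enters or leaves $R$ at a time counted by $M_t$. Hence $D({\rm Err}(Z')\cap A)\le U_t+M_t$.

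Since $A$ contains both $R_r$ and $Q$, averaging over the $\tau$ values of $r$ gives

$$\sum_{r=t}^{t+\tau-1}\beta_{R_r}(Z)+D({\rm Err}(Z)\cap Q)\le\frac{J^i_R(F;(t-3\tau,t])}{\kappa}+2\sum_{s=t-3\tau+1}^{t-2\tau}\beta(R_s)+\sum_{r=t}^{t+\tau-1}\beta(R_r)+M_t.$$

Here we used $\sum_s\beta_{R_s}(F_s)+U_t\le J^i_R(F;(t-3\tau,t])/\kappa$. Times $s\le0$ contribute zero.

Now sum over $t=\tau,2\tau,\dots$ up to $T$. Split these times into three classes according to $t/\tau$ modulo $3$, and apply Lemma 6.2 to each class. The first terms on the right then total at most $3\omega$. In the other terms, each $\beta(R_s)$ is counted at most three times and each $D(R_s\triangle R_{s-1})$ at most four times. They total at most $4P\le2\omega$. ∎

Two sites that belong to exactly the same summaries receive the same label. Hence every mismatched coupling is split by some summary. For level $0$, Lemma 6.2 gives $\sum_r\beta_{R_r}(Z^i_{0,r})\le\omega$. Couplings that lie only partly in $R$ contribute at most $P$. Thus

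$$\text{mismatch cost in }R\ \le\ 2(\omega+5K\omega)+P\ \le\ 13K\omega.\tag{6.3}$$

#### 6.3. Switches

Every level-$K$ summary is $\emptyset$ or $V$. If $2^K>T$, these summaries are never recomputed. Otherwise (2.4) shows that any other set has objective at least $2^K\beta_*>D(V)$ in (3.2), whereas the empty set has objective at most $D(V)$. Consequently, a site that lies in no summary below level $K$ receives the current default label.

For $t\ge1$, let $k(t)$ be the largest $k\le K$ such that $2^{k-1}$ divides $t$. Call a summary *relevant at $t$* if its level is at most $k(t)$ and it is in use at time $t-1$ or $t$. A cell $(v,t)\in R$ with $t\ge1$ is *regular* if both of the following hold:

(a) Throughout the interval $[t-4\cdot2^{k(t)},t]$, the site $v$ lies in $R$ and $y_s(v)$ is constant.

(b) The site $v$ is not an error of any summary relevant at $t$.

The other cells of $R$ with $t\ge1$ are *exceptional*.

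A relevant level-$j$ summary was computed at a time $t'\in[t-2^j,t]$. The times $[t'-3\cdot2^j,t']$ on which it depends therefore lie in the interval in (a).

**Lemma 6.4.** *If $(v,t)$ is regular, then $\sigma_t(v)=y_t(v)$ or $\sigma_t(v)=\sigma_{t-1}(v)$.*

*Proof.* Let $i=y_t(v)$ and $k=k(t)$.

First, no relevant summary of policy $1-i$ contains $v$. Otherwise, by (b), policy $1-i$ would claim $v$ at some time in the interval in (a). This contradicts (6.1).

Second, we show that a site is passed up one level when a summary is replaced:

$$j<k\ \text{ and }\ v\in Z^i_{j,t-1}\quad\Longrightarrow\quad v\in Z^i_{j+1,t}.\tag{6.4}$$

Since $2^j\mid t$, the first summary was computed at time $t-2^j$, and the second at a time $t'\in\{t-2^j,t\}$. Put $s=t-1$ if $j=0$, and $s=t-4\cdot2^j$ otherwise. By (b), or by definition if $j=0$, we have $v\in F^{i,t-2^j}_s$. Lemma 6.1 then gives $v\in F^{i,t'}_s$. Moreover, $t'-2\cdot2^{j+1}\le s\le t'$. So $v$ would be an error of $Z^i_{j+1,t}$ if it were not a member of it. By (b), this proves (6.4).

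If $v$ lies in a summary of level at most $k$ at time $t$, then $\sigma_t(v)=i$ by the first step. Suppose it does not. By the two steps above, $v$ lay in no summary below level $k$ at time $t-1$.

If $k<K$, then $2^k\nmid t$. Neither the summaries of levels at least $k$ nor the default change in round $t$, so the label of $v$ is unchanged.

If $k=K$, then $v$ has the default label at both times. Neither level-$K$ summary contains $v$ at time $t$, so both are empty and the default is unchanged. ∎

Let $X$ be the sum of $D_v$ over the exceptional cells $(v,t)$. Along a run of consecutive regular cells of one site, $y$ is constant. By Lemma 6.4, the label switches at most once in the run.

Each maximal such run either directly follows an exceptional cell, or starts at time $1$. In the latter case $y_1(v)=y_0(v)=\sigma_0(v)$, so the run contains no switch. The switching cost in $R$ is therefore at most $2X$.

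It remains to bound $X$. Let $Y$ be the $D$-weight of the changes of $y$ between consecutive cells that both lie in $R$. By Lemma 6.2 with the single time $T$, the changes from $0$ to $1$ weigh at most $\omega$. During each stay of a site in $R$, the changes from $1$ to $0$ outnumber those from $0$ to $1$ by at most one. Since $y_0\equiv0$, they can do so only if the stay begins with an entry into $R$ that is counted by $P$. Thus $Y\le2\omega+P$.

If (a) fails at $(v,t)$, then its interval contains a change at $v$ counted by $P$ or by $Y$. For each $k$, a given change lies in the intervals of at most eight multiples $t$ of $2^{k-1}$. The failures of (a) therefore weigh at most

$$8K(P+Y)\le24K\omega.$$

If (a) holds and (b) fails, then $v$ is an error in the core of a relevant summary. A level-$j$ summary computed at time $t'$ can be relevant only at the three times $t'$, $t'+2^{j-1}$, and $t'+2^j$. By Lemma 6.3, these failures weigh at most $3\cdot2K\cdot5\omega=30K\omega$.

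Hence $X\le54K\omega$, and

$$\text{switching cost in }R\ \le\ 108K\omega.\tag{6.5}$$

Combining (2.2), (6.2), (6.3), and (6.5) gives

$$C_{\rm PatchML}(R)\le W+\frac{121K}{\kappa}W\le(1+\epsilon)W.$$

Since $1/p_0=1+\delta$, $1/p_1=1+1/\delta$, and $3(1+\epsilon)\kappa\le750K/\epsilon$, the theorem follows. ∎

# 7. Proofs for Section 4

#### 7.1. Proof of Corollary 4.2

Choose the least $K$ for which $T_0=2^K-1$ satisfies $T_0\ge(\Lambda+1)/(\rho\epsilon)$, where $\Lambda=750K/\epsilon$. Then $K=O(\log\frac2{\rho\epsilon})$. Run a fresh copy of PatchML on each epoch of $T_0$ rounds.

Let $t$ be the first round of an epoch other than the first. Restricting $R$ to this epoch adds at most $D(R_t)$ to the perimeter. The restart itself adds at most $D(R_t)$ to the switching cost in $R$.

A site in $R_t$ either entered $R$ in one of the rounds $t-T_0+1,\dots,t$, or lay in $R$ throughout the previous epoch. In the second case, each policy paid at least $\rho T_0D_v$ there. Summing over these first rounds gives

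$$\sum_tD(R_t)\le{\rm Per}(R)+\frac{\min\{C_{\rm ML}(R),C_{\rm Base}(R)\}}{\rho T_0}.$$

Sum (3.3) over the epochs and add $(\Lambda+1)\sum_tD(R_t)$ for the two extra charges. This proves the claim with perimeter coefficient $2\Lambda+1$. ∎

#### 7.2. Proof of Corollary 4.3

Order the policies so that $q_1\ge1/m$, and put $Q_k=q_1+\dots+q_k$. Let $A_1$ be policy $1$. For $k\ge2$, let $A_k$ be PatchML with $A_{k-1}$ in the role of ML and policy $k$ in the role of Base, using parameters $\epsilon'=\epsilon/(2m)$ and $\delta=q_k/Q_{k-1}$. By (3.3),

$$\frac{C_{A_k}(R)}{Q_k}\le(1+\epsilon')\min\Big\{\frac{C_{A_{k-1}}(R)}{Q_{k-1}},\frac{C_k(R)}{q_k}\Big\}+\frac{750Km}{\epsilon'}{\rm Per}(R).$$

Iterating this inequality, with $Q_m=1$ and $(1+\epsilon')^m\le1+\epsilon$, proves the claim for $A_m$. ∎

#### 7.3. Proof of Theorem 4.4

**The instance.** Let $X_v=\{0,1\}$ and $x_0=0$. ML always proposes $0$ at every site, and Base always proposes $1$. The coupling between sites $v$ and $v+1$ costs $|x_v-x_{v+1}|/v$, and $f_{t,n}(x)=x$ in every round.

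Divide the sites $1,\dots,n-1$ into blocks $B_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j<L$. All blocks start *inactive*. A block becomes *active* when the algorithm has all its sites at $1$, and becomes inactive again when they are all at $0$.

Round $t$ is a *request* if no block is active after round $t-1$. In that case, set $f_{t,1}(x)=(1-x)/2$. All remaining site costs are zero. Let $q$ be the number of requests, and let $H$ be the algorithm's total cost excluding the terms $f_{t,1}$.

At each request, the algorithm either pays $1/2$ or moves site $1$. It moves site $1$ at most $H$ times, so

$$C_{\rm Alg}\ge\frac{q-H}2+H=\frac{q+H}2.\tag{7.1}$$

Since $C_{\rm ML}=q/2$, taking $R=\emptyset$ in (4.1) gives

$$H\le\eta q+2c_0.\tag{7.2}$$

**The cost of a gap.** A *gap* is a maximal run of rounds without requests. Consider a gap $t+1,\dots,t+\ell$. No block is active after round $t-1$, and some block is active after each of the rounds $t,\dots,t+\ell-1$. Let $B_j$ be the highest block that is active after any of these rounds.

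The activation of $B_j$ required $2^j$ moves since that block was last deactivated, or since the start. Different activations use different moves.

In each of these $\ell$ rounds, the highest block currently active has a site at $1$. If it is not the last block, the next block has a site at $0$, so the algorithm pays a coupling cost of at least $2^{-j-2}$. If it is the last block, the algorithm pays either such a coupling cost or the cost at site $n$.

The gap thus accounts for a cost of at least $2^j+\ell2^{-j-2}\ge\sqrt\ell$, and

$$H\ge\sum_{\text{gaps}}\sqrt\ell.\tag{7.3}$$

In particular, $q+H\ge\sqrt T$.

**The benchmarks.** For $\lceil L/2\rceil\le j<L$, let $R^j$ consist of the sites $1,\dots,2^j$ during all requests and all gaps of length less than $4^j$. Then $C_{\rm ML}((R^j)^c)=0$ and $C_{\rm Base}(R^j)\le n$. Moreover,

$${\rm Per}(R^j)\le2^j+2^{-j}q+\sum_{\text{gaps}:\ \ell<4^j}2^{-j}\ell+\sum_{\text{gaps}:\ \ell\ge4^j}2^{j+1}.$$

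Summed over $j$, a gap of length $\ell$ contributes at most $2\sqrt\ell$ to the first sum and at most $4\sqrt\ell$ to the second. By (7.3),

$$\sum_j{\rm Per}(R^j)\le n+2n^{-1/2}q+6H\le8\min\{\eta,1\}(q+H)+n+12c_0.$$

The last step is immediate when $\eta\ge1$. When $\eta<1$, it follows from (7.2) and $n^{-1/2}\le\eta$.

Sum (4.1) over these $\lfloor L/2\rfloor$ regions and apply (7.1):

$$\Big\lfloor\frac L2\Big\rfloor\frac{q+H}2\le8\lambda\min\{\eta,1\}(q+H)+O(1).$$

The $O(1)$ term does not depend on $T$. Dividing by $q+H\ge\sqrt T$ and letting $T\to\infty$ proves the theorem. ∎
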